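# Short Proofs of Approximation Lower Bounds for Vertex Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivatives can be accumulated by eliminating the internal vertices of a computational graph. One may then minimize the number of multiplications (Optimal Vertex Elimination) or the number of surviving edges (Minimum Edge Count), or maximize the number of edges saved (Maximum Edge Reduction). Crane et al. recently proved that all three problems are APX-hard in DAGs of bounded degree. They also proved that, for some $c>0$, the third has no polynomial-time $N^c$-approximation on $N$-vertex DAGs unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We give simpler proofs of these lower bounds, with smaller degree bounds. The main ingredient is a six-vertex gadget for which the number of surviving edges is an explicit quadratic polynomial. The same gadget shows that, for every $\varepsilon\in(0,1)$, Maximum Edge Reduction on DAGs of unrestricted degree has no polynomial-time $N^{1-\varepsilon}$-approximation unless $\mathsf P=\mathsf{NP}$.

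## 1 Introduction.

Algorithmic differentiation represents a program by a directed acyclic graph (DAG) $D$ whose sources are inputs and whose sinks are outputs [2]. All other vertices are *internal*. To *eliminate* an internal vertex, we join each of its in-neighbors to each of its out-neighbors, without creating parallel edges, and then delete it. The *cost* of this step is the current in-degree of the vertex times its current out-degree, which counts the multiplications prescribed by the chain rule.

For a sequence $\sigma$ of eliminations, $D_\sigma$ denotes the DAG that remains and $\operatorname{cost}(\sigma)$ the sum of the costs. The sequence is *total* if no internal vertex remains. We study three problems. The first goes back to Griewank and Reese [9], and the second to Griewank's work on scarcity [8].

> **Optimal Vertex Elimination.** Given a DAG $D$, minimize $\operatorname{cost}(\sigma)$ over total sequences $\sigma$.

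> **Minimum Edge Count.** Given a DAG $D$, minimize $|E(D_\sigma)|$ over all sequences $\sigma$.

> **Maximum Edge Reduction.** Given a DAG $D$, maximize $\operatorname{gain}(\sigma):=|E(D)|-|E(D_\sigma)|$ over all sequences $\sigma$.

Bentert et al. [3] proved NP-completeness of the first two problems. Crane et al. [7, Section 6] then obtained the first approximation lower bounds. We take these lower bounds as the main theorem of [7]. That paper also gives integer programs, experiments and approximation algorithms, which we do not revisit.

For the two edge objectives, the argument of [7] first establishes hardness of Maximum Independent Set in subcubic graphs of large girth with no adjacent degree-3 vertices. It then sorts vertices into four types and tunes a gadget to each. Finally, it repairs an arbitrary solution into a "nice" one, whose edges can be counted using the girth. The $N^c$ bound requires a separate construction and a randomized hardness result for graphs of large girth [4].

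We need none of these steps. Each vertex of the input graph is represented by two internal vertices, and each edge by a single edge of the DAG. Eliminating both representatives of a vertex saves four edges. In a cubic graph, it also doubles three edges, for a net gain of one. Doing this at two adjacent vertices costs one further edge. No directed path visits three gadgets, so the count is exact regardless of short cycles.

For Optimal Vertex Elimination our simplification is more modest. We delete one family of edges from the construction of [3, 7], after which the cost of every total sequence can be read off exactly.

Section 2 collects our tools, and Section 3 gives the reductions. The table compares the results. A triple lists the bounds on in-degree, out-degree and total degree.

| Result | Crane et al. [7] | This paper |
|---|---|---|
| APX-hardness of Optimal Vertex Elimination | $(7,6,9)$ | $(4,6,7)$ |
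| APX-hardness of Minimum Edge Count | $(6,9,13)$ | $(5,5,7)$ |
| APX-hardness of Maximum Edge Reduction | $(6,9,13)$ | $(5,5,7)$ |
| Ratio excluded for Maximum Edge Reduction, unrestricted degrees | $N^c$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ | $N^{1-\varepsilon}$, unless $\mathsf P=\mathsf{NP}$ |

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices and independence number $\alpha(G)$. It is *cubic* if all its degrees equal 3.

## 2 Paths and Independent Sets.

We rely on two classical results. Everything else is proved in Appendix A.

**Theorem 2.1** ([1]; see also [6]). *Maximum Independent Set is APX-hard in cubic graphs.*

**Theorem 2.2** ([13], building on [10]). *For every $\varepsilon>0$, approximating Maximum Independent Set within a factor $n^{1-\varepsilon}$ is NP-hard.*

The latter is stated in [13] for cliques, and transfers by taking complements.

The only fact we need about elimination is its familiar description by paths; see Rose and Tarjan [12] or [7, Observation 2.5].

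**Observation 2.3.** *Let $i,j$ be distinct vertices of $D_\sigma$. Then $(i,j)$ is an edge of $D_\sigma$ exactly when $D$ has a directed path from $i$ to $j$ whose interior vertices all occur in $\sigma$.*

All three APX-hardness proofs end with the same standard step, an L-reduction in the sense of [11].

**Observation 2.4.** *Let $\Pi$ be an optimization problem. Suppose that in polynomial time we can*

1. *turn each cubic graph $G$ into an instance of $\Pi$ with optimum at most $14n$, and*
2. *turn each solution whose value differs from that optimum by $\delta$ into an independent set of $G$ of size at least $\alpha(G)-\delta$.*

*Then $\Pi$ is APX-hard on these instances.*

## 3 Approximation Lower Bounds.

Both reductions create disjoint gadgets, one for each $v\in V$, with two internal vertices $a_v$ and $b_v$. Different gadgets are linked only by edges of the form $(a_u,b_v)$, which we call *bridges*.

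### 3.1 Reduction for Optimal Vertex Elimination.

**Construction:** Let $G$ be cubic. The gadget of $v$ consists of a source $s_v$, the vertices $a_v,b_v$, and a set $T_v$ of two sinks. Its edges are $(s_v,a_v)$, $(a_v,b_v)$, and all four edges from $\{a_v,b_v\}$ to $T_v$. For every $uv\in E$, add both bridges $(a_u,b_v)$ and $(a_v,b_u)$.

This is the DAG of [3] with the edges $(s_u,b_v)$ removed. For a total sequence $\sigma$, define the *excess* of $u\in V$ by

$$e_u:=[\,a_u\text{ precedes }b_u\,]+\bigl|\{v\in N_G(u): b_v\text{ precedes }a_u\}\bigr|,$$

where a bracket equals 1 if its condition holds and 0 otherwise.

**Claim 3.1.** *In every total sequence, $b_u$ costs $8$ and $a_u$ costs $5+e_u$, for all $u\in V$.*

Adjacent vertices cannot both have excess zero. This gives the next claim, in which the translations between sequences and vertex sets are those of [3].

**Claim 3.2.** *The minimum cost is $14n-\alpha(G)$. From any total sequence $\sigma$, one can compute in polynomial time an independent set of size at least $14n-\operatorname{cost}(\sigma)$.*

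**Theorem 3.3.** *On DAGs with in-degrees at most $4$, out-degrees at most $6$ and total degrees at most $7$, Optimal Vertex Elimination is APX-hard.*

### 3.2 Reduction for Minimum Edge Count and Maximum Edge Reduction.

**Construction:** Let $G$ be any graph, and let $\vec E$ be an arbitrary orientation of its edges. The gadget of $v$ consists of a set $S_v$ of two sources, the vertices $a_v,b_v$, and a set $T_v$ of two sinks. It has all four edges from $S_v$ to $\{a_v,b_v\}$ and all four edges from $\{a_v,b_v\}$ to $T_v$. For every $(u,v)\in\vec E$, add the bridge $(a_u,b_v)$. See Figure 3.1.

```
          b_u
        ↗     ↘
    S_u         T_u
        ↘     ↗
          a_u
           ↓  bridge
          b_v
        ↗     ↘
    S_v         T_v
        ↘     ↗
          a_v
```

*Figure 3.1: Two gadgets and the bridge for $(u,v)\in\vec E$. Each diagonal arrow stands for two edges.*

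The resulting digraph $D$ is acyclic, since all edges respect the order sources, $a$-vertices, $b$-vertices, sinks. Given a sequence $\sigma$, let $x_v,y_v\in\{0,1\}$ indicate whether it eliminates $a_v$ and $b_v$, respectively. Each gadget and each bridge contributes one term to the edge count.

**Claim 3.4.** *For every sequence $\sigma$,*

$$|E(D_\sigma)|=\sum_{v\in V}(8-4x_vy_v)+\sum_{(u,v)\in\vec E}(1+x_u)(1+y_v).$$

Let $p_v$ and $q_v$ be the out-degree and in-degree of $v$ in $\vec E$. Subtracting from $|E(D)|=8n+|E|$ gives

$$\operatorname{gain}(\sigma)=\sum_{v\in V}\bigl(4x_vy_v-p_vx_v-q_vy_v\bigr)-\sum_{(u,v)\in\vec E}x_uy_v. \tag{3.1}$$

Suppose that $G$ is cubic and that $x$ and $y$ both equal the indicator vector of $U\subseteq V$. Then (3.1) reads $|U|-|E(G[U])|$, the textbook quadratic objective for independent sets; see, e.g., [5]. Eliminating just one of $a_v,b_v$ never helps, and we obtain the following.

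**Claim 3.5.** *If $G$ is cubic, then the maximum gain is $\alpha(G)$, and from any sequence $\sigma$ one can compute in polynomial time an independent set of size at least $\operatorname{gain}(\sigma)$.*

**Theorem 3.6.** *On DAGs with in-degrees and out-degrees at most $5$ and total degrees at most $7$, both Minimum Edge Count and Maximum Edge Reduction are APX-hard.*

Claim 3.5 uses the degrees of $G$ only through $p_v+q_v=3$. When degrees are larger, we can lower these coefficients by adding edges that disappear with $a_v$ or $b_v$ and never cause a new edge to be created.

**Theorem 3.7.** *Let $0<\varepsilon<1$. If Maximum Edge Reduction has a polynomial-time $N^{1-\varepsilon}$-approximation on all DAGs, where $N$ is the number of vertices, then $\mathsf P=\mathsf{NP}$.*

Since $\mathsf P=\mathsf{NP}$ implies $\mathsf{NP}\subseteq\mathsf{BPP}$, this includes the $N^c$ bound of [7].

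## 4 Conclusion

The lower bounds of [7] for vertex elimination follow from two exact counts, Claims 3.1 and 3.4. They hold already in DAGs whose directed paths have at most three edges. Crane et al. ask whether Optimal Vertex Elimination and Minimum Edge Count admit constant-factor approximations. Our reductions do not settle this, because on the instances of Theorems 3.3 and 3.6 every solution to the minimization problem is within a constant factor of the optimum.

## A Deferred Proofs

### A.1 Deferred Proofs from Section 2

*Proof of Observation 2.3.* We use induction on the length of $\sigma$; the empty sequence is trivial. Suppose $k$ is eliminated after the set $X$. A path from $i$ to $j$ with interior in $X\cup\{k\}$ either avoids $k$ or splits at $k$ into two paths with interiors in $X$. Conversely, two such paths concatenate to a path, as $D$ is acyclic. By induction, such a path therefore exists exactly when, just before $k$ is eliminated, either $(i,j)$ is an edge or both $(i,k)$ and $(k,j)$ are. This is the elimination rule. ∎

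*Proof of Observation 2.4.* Greedy selection gives $\alpha(G)\ge n/4$ in a cubic graph, so the optimum of the constructed instance is at most $56\,\alpha(G)$. We thus have an L-reduction with constants $56$ and $1$. Explicitly, a solution of relative error $\varepsilon$ yields an independent set of size at least $(1-56\varepsilon)\alpha(G)$. Apply Theorem 2.1. ∎

### A.2 Deferred Proofs from Section 3.1

*Proof of Claim 3.1.* We read off the neighborhoods from Observation 2.3. The out-neighborhood of $b_u$ is always $T_u$. For each of the four vertices $v\in N_G(u)\cup\{u\}$, it has exactly one in-neighbor in the gadget of $v$: this is $a_v$ while $a_v$ is present, and $s_v$ afterwards. It has no others, so it costs $4\cdot2=8$.

The only in-neighbor of $a_u$ is always $s_u$. Its out-neighbors are

- the two sinks of $T_u$,
- $b_u$, if it is still present, and
- for each of the three $v\in N_G(u)$, the vertex $b_v$ if it is still present, and the two sinks of $T_v$ otherwise.

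When $a_u$ is eliminated, these number $5+e_u$. ∎

*Proof of Claim 3.2.* By Claim 3.1, $\operatorname{cost}(\sigma)=13n+\sum_u e_u$. Let $U=\{u:e_u=0\}$, so that $\operatorname{cost}(\sigma)\ge14n-|U|$. If $u\in U$ and $v\in N_G(u)$, then $b_u$ precedes $a_u$, which precedes $b_v$. If $v$ were also in $U$, then $b_v$ would likewise precede $b_u$. Hence $U$ is independent.

Conversely, let $U$ be a maximum independent set. Eliminate the four sets

$$\{a_u:u\notin U\},\quad \{b_u:u\in U\},\quad \{a_u:u\in U\},\quad \{b_u:u\notin U\}$$

in this order. The excess is $0$ on $U$ and $1$ elsewhere, so the cost is $14n-\alpha(G)$. ∎

*Proof of Theorem 3.3.* The pair (in-degree, out-degree) is $(0,1)$ at $s_v$, $(1,6)$ at $a_v$, $(4,2)$ at $b_v$, and $(2,0)$ at each sink. Claim 3.2 supplies both hypotheses of Observation 2.4. ∎

### A.3 Deferred Proofs from Section 3.2

*Proof of Claim 3.4.* All in-neighbors of $a_u$ lie in $S_u$, and all out-neighbors of $b_v$ lie in $T_v$. A path containing the bridge $(a_u,b_v)$ is therefore a subpath of some $s,a_u,b_v,t$ with $s\in S_u$ and $t\in T_v$. In particular, it starts in the gadget of $u$ and ends in that of $v$. We now count edges using Observation 2.3.

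A path with both ends in the gadget of $v$ stays inside that gadget. Within the gadget, each surviving vertex among $a_v,b_v$ keeps its four edges. The four edges of $S_v\times T_v$ are present exactly when at least one of $a_v,b_v$ has been eliminated. The total is $8$, $8$ or $4$ when zero, one or two of them are eliminated, which equals $8-4x_vy_v$.

Edges from the gadget of $u$ to that of $v\neq u$ exist only if $(u,v)\in\vec E$. In that case they form the set $L\times R$, where

$$L=\begin{cases}\{a_u\}&\text{if }x_u=0,\\ S_u&\text{if }x_u=1,\end{cases}\qquad R=\begin{cases}\{b_v\}&\text{if }y_v=0,\\ T_v&\text{if }y_v=1.\end{cases}$$

There are $(1+x_u)(1+y_v)$ of them. ∎

*Proof of Claim 3.5.* We use only (3.1) and the facts that $p_v,q_v\ge0$ and $p_v+q_v=3$. Let $U=\{v:x_v=y_v=1\}$. In the first sum of (3.1), the term of $v$ equals $1$ if $v\in U$ and is at most $0$ otherwise. The second sum is at least $|E(G[U])|$. Hence

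$$\operatorname{gain}(\sigma)\le|U|-|E(G[U])|.$$

Deleting from $U$ one endpoint of each edge of $G[U]$ leaves an independent set of at least this size.

Conversely, if $U$ is independent, then eliminating exactly the vertices $a_v,b_v$ with $v\in U$ has gain $|U|$, by (3.1). ∎

*Proof of Theorem 3.6.* Let $G$ be cubic. Sources and sinks have degree $2$. Each internal vertex has two in-edges and two out-edges in its gadget and meets at most three bridges, which gives the degree bounds.

We have $|E(D)|=19n/2$. By Claim 3.5, the optima of the two problems are $19n/2-\alpha(G)$ and $\alpha(G)$, both at most $14n$. For either objective, the value of $\sigma$ differs from the optimum by $\alpha(G)-\operatorname{gain}(\sigma)$. Claim 3.5 therefore also supplies the second hypothesis of Observation 2.4. ∎

*Proof of Theorem 3.7.* Given a graph $H$ on $h\ge1$ vertices, form $G$ by adding three vertices adjacent to each other and to all of $H$. Then $n=h+3$ and $G$ has minimum degree at least $3$. An independent set containing an added vertex is a singleton, and can be exchanged for any single vertex of $H$. Thus $\alpha(G)=\alpha(H)$, and it suffices to find large independent sets in $G$.

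Build the DAG of Section 3.2. For each $v$, choose integers $0\le p'_v\le p_v$ and $0\le q'_v\le q_v$ with $p'_v+q'_v=\deg_G(v)-3$. Add new sinks $t_1,\dots,t_n$ and new sources $r_1,\dots,r_n$. For every $v$, add all edges in

$$\bigl(S_v\cup\{a_v\}\bigr)\times\{t_i:i\le p'_v\}\qquad\text{and}\qquad\{r_i:i\le q'_v\}\times\bigl(\{b_v\}\cup T_v\bigr).$$

Discard isolated vertices. The resulting DAG has $N\le8n$ vertices.

No new vertex is interior to a path, so Claim 3.4 still counts the edges among the old vertices. Every vertex with a path to $t_i$ is already an in-neighbor of $t_i$, and every vertex reachable from $r_i$ is already an out-neighbor of $r_i$. Eliminations therefore create no edge at a new vertex, and they delete exactly $\sum_v(p'_vx_v+q'_vy_v)$ such edges.

Consequently (3.1) holds with $p_v-p'_v$ and $q_v-q'_v$ in place of $p_v$ and $q_v$. These coefficients are nonnegative and sum to $3$, so the proof of Claim 3.5 applies unchanged.

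An $N^{1-\varepsilon}$-approximation for Maximum Edge Reduction now yields an independent set in $H$ of size at least $\alpha(H)/(8h+24)^{1-\varepsilon}$. This is at least $\alpha(H)/h^{1-\varepsilon/2}$ once $h$ exceeds a constant depending on $\varepsilon$, and smaller graphs can be solved by exhaustive search. Theorem 2.2 gives $\mathsf P=\mathsf{NP}$. ∎
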